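# Benign Repetition in Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which ways of repeating training examples are harmless for stochastic gradient descent (SGD). In non-smooth stochastic convex optimization, SGD keeps its optimal $O(1/\sqrt n)$ rate under the repetitions created by sampling with replacement, and loses it after a second pass. We show that the repetitions need not be random. Fix *any* sequence of $T$ example indices in which no index appears more than $K$ times and a new index appears at least once every $m$ steps. We prove that averaged SGD with a tuned step size has excess population risk
$$O\Big(\sqrt{(K+\min\{m,\sqrt T\})/T}\Big),$$
and that this is tight for all $2\le K,m\le T$. Thus, if $n$ examples arrive at a steady pace and receive comparable use, SGD attains the rate $O(1/\sqrt n)$ however they are replayed, whereas stability gives only $O(T^{-1/4}+n^{-1/2})$. With no condition on arrivals, averaging the iterates at first uses is optimal whenever $K=O(1)$. The upper bounds hold for all data streams with a sparse dependency graph, and extend to fast rates for strongly convex losses.

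## 1 Introduction

The classical guarantee for SGD (Nemirovski and Yudin, 1983) can be proved in two steps. A regret bound shows that the losses incurred during the run are small, whatever the sequence of examples. Independence then converts these losses into population risk (Cesa-Bianchi et al., 2004), through the identity
$$\mathbb E[\textsf{loss on the next example}]=\mathbb E[\textsf{risk of the current iterate}].\tag{1}$$
The identity fails as soon as an example is used twice. Yet training streams repeat examples all the time, through multiple epochs, replay buffers and undetected duplicates.

For smooth convex losses, algorithmic stability repairs the argument. With step size $\eta$ and at most $K$ uses of each example, (1) holds up to an error $O(\eta K)$ (Hardt et al., 2016). In general stochastic convex optimization (SCO) the losses are only Lipschitz, and the error over $T$ steps becomes $O(\eta K+\eta\sqrt T)$ (Bassily et al., 2020). This is vacuous at the usual step size $1/\sqrt T$, and no tuning brings the resulting risk bound below $T^{-1/4}$. The difficulty is real: Vansover-Hager et al. (2025) show that a second pass can already cause constant excess risk.

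Koren et al. (2022), in their work on benign underfitting, found an exception. If SGD draws $n$ times *with replacement* from $n$ examples, then a weighted average of its iterates attains the optimal rate, although the algorithm is unstable and a constant fraction of its steps are repeats. Their proof depends on the sampling scheme. A repeated example is a random draw from the earlier ones, and no point can have an average loss on those examples far below the optimal population risk.

This leaves a basic question. Does SGD tolerate these repetitions because they are random, or would it tolerate them in any order? When the order is fixed in advance, a repeated example is a known function of the past, and the argument above gives nothing. Moreover, the lower bounds in this area work by steering the iterate using exactly this kind of knowledge.

Our main result is that any order is safe as long as new examples keep arriving. If one arrives at least every $m$ steps, then (1) holds on average over the run, in the direction needed for learning, up to an error $O(\eta K+\eta m)$. For $m=O(K)$ this is the error of the smooth case, obtained without smoothness. We call this phenomenon *benign repetition*.

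As an illustration, split $n$ examples into halves $A$ and $B$, and take $\eta=1/\sqrt n$. Running through $A,B,A,A$ can give constant excess risk. Now make the same three passes over $A$, but spread the examples of $B$ evenly through the last two. The data, the multiplicities and the step size are unchanged, and the excess risk is $O(1/\sqrt n)$ on every instance.

**Sparse dependence.** Our proof does not need repeated examples to be equal. It only needs each example to be independent of the past once a few earlier examples are excluded, and these may lie arbitrarily far back. The results therefore cover near-duplicates, augmented copies, and correlated examples contributed by one user. The algorithm need not know which examples are related.

**Our techniques.** The iterate itself can be extremely sensitive to the next example. We compare it with its conditional expectation given a random part of the past, where this part grows with time and is designed around the pattern of repetitions. The variance left unexplained serves as a potential, and convexity limits its total growth to $O(\eta^2T)$. Two things decrease it. Revealing an example decreases it by that example's squared influence on the conditional expectation. Stepping on a new example decreases it in proportion to the difference in risk between the iterate and the conditional expectation. A single budget thus shows that the conditional expectation generalizes, and that the actual iterate is nearly as good.

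### 1.1 Summary of main contributions

- **SGD under arbitrary repetitions.** In Section 3 we prove the excess risk bound $O(1/(\eta T)+\eta K+\eta\min\{m,\sqrt T\})$ for the uniform average of the iterates. We also show that:
  - the bound fails, already for $K=m=2$, if the losses are convex only in expectation;
  - for $\lambda$-strongly convex losses the rate is $O((K+\min\{m,\sqrt T\})/(\lambda T))$.
- **Random vs. arbitrary repetitions.** In Section 4 we drop the condition on arrivals. For every order with bounded multiplicities, averaging the iterates at first uses gives the rate $O(1/\sqrt n)$.
- **Matching lower bounds.** In Section 5 we show that the tuned rate has the correct dependence on $K$, $m$ and $T$. We also determine how much fresh data multi-epoch SGD needs.

### 1.2 Additional related work

**Data reuse in SGD.** For smooth losses, Nikolakakis et al. (2023) extend the bounds of Hardt et al. (2016) to all data-independent schedules. Agarwal et al. (2020) analyze data echoing, in which a batch is reused in consecutive steps. For non-smooth losses and general schedules, the best dimension-free bound we know of is $O(1/(\eta T)+\eta K+\eta\sqrt T)$, which follows from Bassily et al. (2020). Vansover-Hager et al. (2025) show that the last term is necessary for multi-pass SGD, and for with-replacement SGD after order $n\log n$ steps. In both settings the supply of new examples has run out.

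**Dependent data.** Online-to-batch conversions for mixing processes exploit the fact that the iterate moves little during one mixing time (Agarwal and Duchi, 2013; Duchi et al., 2012). This does not help when an example returns after $\Omega(T)$ steps. Dependency graphs are standard in concentration inequalities (Janson, 2004) and have been used for generalization bounds (Abélès et al., 2024). A bound on the usual generalization gap cannot yield our result, since that gap can be constant even for one-pass SGD (Koren et al., 2022).

**Conditioning and resampling.** Soloff et al. (2024) prove that averaging any bounded Hilbert-space-valued algorithm over resampled data makes it stable. Using variance as a potential while conditioning on random coordinates is familiar from correlation rounding (Barak et al., 2011). Our argument is related to both ideas. Here the conditioning is interleaved with the gradient steps and appears only in the analysis, and the guarantee concerns a single run of SGD.

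**Lower bound constructions.** We use the maximum function of Bassily et al. (2020), and directions that harm only unseen examples, as in Amir et al. (2021) and Vansover-Hager et al. (2025). We also record past examples in the iterate, as in Koren et al. (2022). Our addition is to weaken the harm so that it survives a prescribed number of fresh steps.

## 2 Preliminaries

Let $W\subset\mathbb R^d$ be convex and compact, with diameter at most $D$. Let $f(\cdot;z)$ be convex and $G$-Lipschitz on $W$ for every $z$. For a distribution $\mathcal Z$, the population risk is $F(w)=\mathbb E_{z\sim\mathcal Z}f(w;z)$, which we assume finite, and $w^\star$ denotes a minimizer.

A *stream* is a sequence $z_1,\dots,z_T$ of possibly dependent examples, each with law $\mathcal Z$. Write $f_t=f(\cdot;z_t)$. From a deterministic $w_1\in W$, SGD iterates
$$w_{t+1}=\Pi_W\big(w_t-\eta_t\,g(w_t;z_t)\big),$$
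where $g(w;z)\in\partial f(w;z)$ is any measurable oracle with $\|g\|\le G$. Unless stated otherwise, $\eta_t=\eta$ and $\bar w=\frac1T\sum_{t=1}^Tw_t$.

If the losses are $\lambda$-strongly convex, with $\lambda=0$ allowed, then every $u\in W$ satisfies the standard inequality
$$\|w_{t+1}-u\|^2\le(1-\lambda\eta_t)\|w_t-u\|^2-2\eta_t\big(f_t(w_t)-f_t(u)\big)+\eta_t^2G^2.\tag{2}$$
Summing with $u=w^\star$ and $\lambda=0$ gives, for every stream,
$$\sum_{t=1}^T\big(\mathbb Ef_t(w_t)-F(w^\star)\big)\le\frac{D^2}{2\eta}+\frac{\eta G^2T}2.\tag{3}$$

**Schedules.** A *schedule* is a fixed sequence $i_1,\dots,i_T$ that uses every index in $[n]$. It defines the stream $z_t=\tilde z_{i_t}$, where $\tilde z_1,\dots,\tilde z_n$ are i.i.d. Random schedules that are independent of the data are handled by conditioning.

**Dependency graphs.** A *dependency graph* for a stream is a family of neighborhoods $\mathcal N_t\subseteq[T]$, with $t\in\mathcal N_t$ and $s\in\mathcal N_t\Leftrightarrow t\in\mathcal N_s$, such that
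$$z_t\text{ is independent of the tuple }(z_s:\ s<t,\ s\notin\mathcal N_t).$$
Step $t$ is *fresh* if it has no earlier neighbor. We use two parameters.

- The *mean multiplicity* is $\kappa=\frac1T\sum_tk_t$, where $k_t=\max_{s\in\mathcal N_t}|\mathcal N_s|$.
- The *spacing* is the least $m\ge1$ such that every interval of $m$ consecutive steps contains a step with no neighbor before that interval. We write $\mu=\min\{m,\sqrt T\}$.

For a schedule, take $\mathcal N_t=\{s:i_s=i_t\}$. The fresh steps are then the $n$ first uses, and $m$ is the least length for which every interval contains a first use. If example $i$ is used $K_i$ times, then $\kappa=\sum_iK_i^2/T\le\max_iK_i$.

## 3 A population risk upper bound for SGD with repetitions

Our main theorem bounds the error in (1), and with it the population risk.

**Theorem 1.** *For every stream with mean multiplicity $\kappa$ and spacing $m$, and every $\eta>0$:*

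*(i) the loss at the time of use nearly upper bounds the risk,*
$$\frac1T\sum_{t=1}^T\mathbb E\big[F(w_t)-f_t(w_t)\big]\le\eta G^2(14\kappa+24\mu);$$

*(ii) the excess risk satisfies*
$$\mathbb EF(\bar w)-F(w^\star)\le\frac1T\sum_{t=1}^T\mathbb EF(w_t)-F(w^\star)\le\frac{D^2}{2\eta T}+24\eta G^2(\kappa+\mu).$$

*In particular, $\eta=D/\big(7G\sqrt{(\kappa+\mu)T}\big)$ gives excess risk at most $7GD\sqrt{(\kappa+\mu)/T}$.*

Upper bounds on $\kappa$ and $m$ may be used in their place. The full proof is in Appendix A. We outline it here for a schedule with multiplicity $K$ and for $G=1$.

*Proof (sketch).* Hide a small random part of the past, and let $x_t$ be the conditional expectation of $w_t$ given the rest. Hidden examples are revealed over time. Each revelation lowers the variance $\Phi_t=\mathbb E\|w_t-x_t\|^2$ by the mean squared distance that it moves $x_t$.

Apply (2) with the conditional expectation as comparator. By Jensen's inequality, a step on a visible example raises $\Phi_t$ by at most $\eta^2$. A step on a hidden example may raise it by more. We arrange that such steps are rare, and that the revelations pay for the excess up to $O(\eta^2)$ per step. The total budget is therefore $O(\eta^2T)$.

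With probability of order $1/K^2$, all earlier copies of $z_t$ remain hidden until time $t$, and $z_t$ is revealed then. The budget implies that the influence of $z_t$ on $x_t$ is $O(\eta K)$ on average, as it would be for smooth losses.

It remains to compare the risks of $w_t$ and $x_t$. On a fresh step both are independent of $z_t$, so (2) charges $2\eta\,\mathbb E[F(w_t)-F(x_t)]$ to the budget. There is a fresh step in every window of length $m$, so this difference is $O(\eta m)$ on average. ∎

**Corollary 1.** *Suppose that a schedule on $n$ examples uses each at most $CT/n$ times and has spacing at most $CT/n$. Then SGD with a suitable constant step size satisfies $\mathbb EF(\bar w)-F(w^\star)\le10GD\sqrt{C/n}$.*

For constant $C$ this is the minimax rate for $n$ independent examples, even though only a fraction $n/T$ of the steps are fresh.

### 3.1 Non-convex components

The classical analysis of SGD needs only $F$ to be convex. With repetitions, this is no longer enough.

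**Proposition 1.** *Let $0<\eta\le1/3$ and $W=[-1,1]$. There is a differentiable $5$-Lipschitz loss with linear population risk for which SGD from $w_1=0$, on the schedule $1,1,2,2,\dots$, has $\mathbb EF(\bar w)-F(w^\star)\ge5/6$.*

*Proof.* Let $z$ be a uniform sign and $f(w;z)=w+z\psi(w)$. Choose $\psi$ with $|\psi'|\le4$, $\psi'(0)=2$, $\psi'(-3\eta)=-4$ and $\psi'(\eta)=0$. Then $F(w)=w$. Two steps on $z=1$ follow the path $0,-3\eta,0$, and two steps on $z=-1$ follow $0,\eta,0$. Hence $\mathbb E\bar w\ge-\eta/2$, while $F(w^\star)=-1$. ∎

### 3.2 Strongly convex components

For $\lambda$-strongly convex losses, one-pass SGD can have a generalization gap of order $1/(\lambda\sqrt T)$ (Koren et al., 2022), so stability cannot give a fast rate. The fast rate nevertheless survives repetition.

**Theorem 2.** *Suppose that the losses are $\lambda$-strongly convex. Let $\eta_t=\frac2{\lambda(t+1)}$ and $\tilde w=\frac2{T(T+1)}\sum_{t=1}^Tt\,w_t$. Then*
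$$\mathbb EF(\tilde w)-F(w^\star)\le\frac{168\,G^2(\kappa+\mu)}{\lambda T}.$$

The proof is in Appendix A.1. The step sizes and weights are the usual ones for i.i.d. data (Lacoste-Julien et al., 2012), and require no knowledge of $\kappa$ or $m$. In the setting of Corollary 1 the rate is $O(CG^2/(\lambda n))$.

## 4 SGD with random vs. arbitrary repetitions

We now remove the assumption that fresh steps are well spread. The uniform average may then fail, but the iterates at fresh steps are still good on average, whatever happens between them.

**Theorem 3.** *Consider any stream with $n$ fresh steps, and let $\hat w$ be the average of $w_t$ over those steps. Then*
$$\mathbb EF(\hat w)-F(w^\star)\le\frac1n\Big(\frac{D^2}{2\eta}+8\eta G^2\kappa T\Big).$$
*In particular, for every schedule, $\eta=D/(4G\sqrt{\kappa T})$ gives excess risk at most $4GD\sqrt{\sum_iK_i^2}\big/n$.*

This is the optimal rate whenever the mean square multiplicity is bounded. We do not claim that its dependence on growing multiplicities is tight.

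The danger is that unusually small losses on repeated steps could offset large losses on fresh steps in (3). The next lemma, obtained within the proof of Theorem 1, rules this out.

**Lemma 1.** *There are numbers $\varepsilon_t\ge0$ with $\sum_t\varepsilon_t\le7\eta G^2\kappa T$ such that $\mathbb Ef_t(w_t)\ge F(\mathbb Ew_t)-\varepsilon_t$ for all $t$.*

*Proof of Theorem 3.* A fresh step contributes exactly $\mathbb EF(w_t)-F(w^\star)$ to the left side of (3). By Lemma 1, every other step contributes at least $-\varepsilon_t$. Rearrange, and use $\kappa\ge1$ and the convexity of $F$. ∎

To recover the with-replacement rate of Koren et al. (2022), draw $T$ indices uniformly from $[T]$ and take $\eta=D/(4G\sqrt T)$. Every schedule has $n\ge T/\kappa$ by Cauchy–Schwarz. Theorem 3 therefore gives the bound $4\kappa^2GD/\sqrt T$ for *each realization* of the indices. Since $\mathbb E\kappa^2\le\mathbb Ek_1^2\le5$, the optimal rate follows. Random sampling is used here only to keep the multiplicities small.

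Summing Lemma 1 over all steps, and again using (3) and convexity, gives a further consequence.

**Corollary 2.** *For every stream, $F(\mathbb E\bar w)-F(w^\star)\le\frac{D^2}{2\eta T}+8\eta G^2\kappa$.*

Thus the mean output of multi-pass SGD obeys the smooth-case bound. The additional overfitting caused by non-smoothness comes entirely from fluctuations around this mean.

## 5 Lower bounds for SGD with repetitions

For a given schedule, let $\mathcal R(\eta)$ be the supremum of $\mathbb EF(\bar w)-F(w^\star)$ over all instances and oracles with $G,D\le2$, in any dimension. Throughout this section $T$ is a multiple of $4$.

**Theorem 4.** *For all integers $2\le K,m\le T$, there is a schedule with multiplicities at most $K$ and spacing at most $m$ such that*
$$\inf_{\eta>0}\mathcal R(\eta)=\Omega\Big(\sqrt{(K+\min\{m,\sqrt T\})/T}\Big).$$

Together with Theorem 1, this determines the worst-case tuned rate up to an absolute constant. The dependence on $m$ comes from a bound that holds for every schedule.

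**Theorem 5.** *Let $N\ge1$, and suppose that at most $N$ steps $t>T/2$ have $i_t\notin\{i_1,\dots,i_{T/2}\}$. Then, with $R=\min\{\eta\sqrt T,1\}$,*
$$\mathcal R(\eta)\ge2^{-10}\min\Big\{R,\frac{R^2}{2\eta N}\Big\}\qquad\text{and}\qquad\inf_{\eta>0}\mathcal R(\eta)=\Omega\big(\min\{N^{-1/2},T^{-1/4}\}\big).$$

Both theorems are proved in Appendix B. Taking $N=1$ gives the claim about the order $A,B,A,A$ in the introduction. We can also now say how much fresh data multi-epoch SGD needs.

**Corollary 3.** *Let $2\le K\le n_0$, $1\le N\le n_0$ and $T=n_0K+N$, with $N$ dividing $T$. Suppose that every $(T/N)$-th step uses a new example, and the other steps make $K$ passes, in any orders, over $n_0$ further examples. Then*
$$\inf_{\eta>0}\mathcal R(\eta)=\Theta\big(\min\{N^{-1/2},T^{-1/4}\}\big).$$

*Proof.* We have $m\le T/N$ and $\kappa\le K\le\min\{T/N,\sqrt T\}$, so Theorem 1 gives the upper bound. The first pass ends by step $T/2$, so Theorem 5 gives the lower bound. ∎

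Fresh data therefore starts to help at $N\asymp\sqrt T$, and restores the optimal rate at $N\asymp n_0$.

## A Proof of Theorem 1

We first define the random part of the past on which we condition. Draw independent coins, also independent of the data,
$$a_t\sim\mathrm{Ber}\Big(\frac1{2\kappa k_t}\Big),\qquad b_t\sim\mathrm{Ber}\Big(\frac1{2k_t}\Big),\qquad t\in[T].$$
The coin $a_t=1$ asks that the earlier neighbors of $t$ stay hidden until time $t$. The coin $b_s=1$ makes step $s$ visible regardless of such requests. Formally, the visible set at time $t$ is
$$B_t=\big\{s\le t:\ b_s=1,\text{ or }a_u=0\text{ for all }u\in\mathcal N_s\text{ with }u>t\big\}.$$
Thus $\emptyset=B_0\subseteq B_1\subseteq\cdots\subseteq B_T$, and $B_t$ does not depend on $a_t$. By symmetry, $k_s\ge|\mathcal N_t|$ for every $s\in\mathcal N_t$. Hence
$$\sum_{s\in\mathcal N_t}\Pr(a_s=1)\le\frac1{2\kappa}\le\frac12,\qquad\sum_{s\in\mathcal N_t}\Pr(b_s=1)\le\frac12.\tag{4}$$

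In this appendix, $\mathbb E$ integrates over the data with the coins fixed, and $\mathbb E_c$ integrates over the coins. For a random vector $v$, write $v^B=\mathbb E[v\mid(z_s)_{s\in B}]$ and $\|v\|_{L^2}=(\mathbb E\|v\|^2)^{1/2}$. The conditional expectations of $w_t$ before and after the revelations at time $t$ are
$$x_t=w_t^{B_{t-1}},\qquad y_t=w_t^{B_t}.$$
Both lie in $W$. Define two functions of the coins,
$$\zeta_t=\|y_t-x_t\|_{L^2},\qquad\Delta_t=\mathbb E[f_t(w_t)-f_t(y_t)],$$
and four nonnegative numbers,
$$\Phi_t=\mathbb E_c\mathbb E\|w_t-x_t\|^2,\qquad J_t=\mathbb E_c\mathbb E[F(w_t)-F(x_t)],$$
$$\delta_t=(\mathbb E_c\zeta_t^2)^{1/2},\qquad p_t=\mathbb E_c\max\{\Delta_t,0\}.$$
Since $w_1$ is deterministic, $\Phi_1=\delta_1=0$. We will use the following form of conditional Jensen:
$$t\in B\quad\Longrightarrow\quad\mathbb Ef_t(w_t)\ge\mathbb Ef_t(w_t^B).\tag{5}$$

The proof rests on three lemmas, which hold for arbitrary step sizes and $\lambda\ge0$. The first controls the potential.

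**Lemma 2.** *For all $t\in[T]$,*
$$\Phi_{t+1}\le(1-\lambda\eta_t)(\Phi_t-\delta_t^2)-2\eta_tp_t+2\eta_tG\sqrt{k_t/\kappa}\,\delta_t+\eta_t^2G^2.$$

The second relates the loss at the time of use to the population risk.

**Lemma 3.** *Let $\varepsilon_t=G\sqrt{8\kappa k_t}\,\delta_t$. Then*
$$\mathbb Ef_t(w_t)\ge F(\mathbb Ew_t)-\varepsilon_t\qquad\text{and}\qquad\mathbb Ef_t(w_t)\ge\mathbb EF(w_t)-4J_t-2\varepsilon_t.$$

The third bounds $J_t$, and is where new examples are used.

**Lemma 4.** *We always have $J_t\le G\sqrt{\Phi_t}$. If a step $s\ge t$ has no neighbor before $t$, then also*
$$J_t\le p_s+2G^2\sum_{r=t}^{s-1}\eta_r+G\sum_{r=t}^s\delta_r.$$

*Proof of Theorem 1 and Lemma 1.* Apply Lemma 2 with $\lambda=0$, and use
$$2\eta G\sqrt{k_t/\kappa}\,\delta_t\le\tfrac12\delta_t^2+2\eta^2G^2k_t/\kappa.$$
Since $\sum_tk_t=\kappa T$, summing gives, for every $\tau\le T$,
$$\Phi_{\tau+1}+\frac12\sum_{t\le\tau}\delta_t^2+2\eta\sum_{t\le\tau}p_t\le3\eta^2G^2T.\tag{6}$$
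By Cauchy–Schwarz,
$$\sum_t\varepsilon_t\le G\sqrt{8\kappa^2T}\cdot\sqrt{6\eta^2G^2T}\le7\eta G^2\kappa T.$$
With the first part of Lemma 3, this proves Lemma 1.

Next we show that $\sum_tJ_t\le6\mu\eta G^2T$. From (6) and Lemma 4,
$$J_t\le\eta G^2\sqrt{3T},\qquad\sum_tp_t\le\tfrac32\eta G^2T,\qquad\sum_t\delta_t\le\sqrt6\,\eta GT.$$
The first inequality suffices if $m>\sqrt T$, so suppose that $m\le\sqrt T$. For each $t\le T-m+1$, choose $s\in[t,t+m-1]$ with no neighbor before $t$, and apply Lemma 4. Each $p_s$ and each $\delta_r$ is counted at most $m$ times, so
$$\sum_{t\le T-m+1}J_t\le\Big(\tfrac32m+2(m-1)+\sqrt6\,m\Big)\eta G^2T\le(6m-2)\eta G^2T.$$
The last $m-1$ steps contribute at most $\sqrt T\cdot\eta G^2\sqrt{3T}\le2\eta G^2T$. This proves the bound on $\sum_tJ_t$.

The second part of Lemma 3 now gives
$$\sum_t\mathbb E[F(w_t)-f_t(w_t)]\le4\sum_tJ_t+2\sum_t\varepsilon_t\le(24\mu+14\kappa)\eta G^2T,$$
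which is (i). Adding (3), and using $\kappa\ge1$ and the convexity of $F$, gives (ii). ∎

*Proof of Lemma 2.* Fix the coins. The vector $x_{t+1}$ is the best $L^2$ approximation to $w_{t+1}$ by a function of $(z_s)_{s\in B_t}$, and $y_t$ is one such function. By (2) with $u=y_t$,
$$\mathbb E\|w_{t+1}-x_{t+1}\|^2\le\mathbb E\|w_{t+1}-y_t\|^2\le(1-\lambda\eta_t)\mathbb E\|w_t-y_t\|^2-2\eta_t\Delta_t+\eta_t^2G^2.$$
Since $B_{t-1}\subseteq B_t$, orthogonality gives $\mathbb E\|w_t-y_t\|^2=\mathbb E\|w_t-x_t\|^2-\zeta_t^2$. After averaging over the coins, it remains to prove
$$\mathbb E_c\max\{-\Delta_t,0\}\le G\sqrt{k_t/\kappa}\,\delta_t.\tag{7}$$

Let $\ell_t$ be the indicator that $a_u=1$ for some $u\in\mathcal N_t$ with $u>t$. By (4), $\mathbb E_c\ell_t\le1/(2\kappa)$. Set
$$B^-=B_t\setminus\{t\},\qquad B^+=B_t\cup\{t\},\qquad\gamma=\|w_t^{B^+}-w_t^{B^-}\|_{L^2}.$$
If $t\in B_t$, then $\Delta_t\ge0$ by (5). Otherwise $\ell_t=1$ and $y_t=w_t^{B^-}$. In that case, (5) for $B^+$ and the Lipschitz property give $\Delta_t\ge-G\gamma$. Hence $\max\{-\Delta_t,0\}\le G\ell_t\gamma$ in both cases.

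When $b_t=1$ we have $B_{t-1}\subseteq B^-\subseteq B^+=B_t$, so $\zeta_t\ge\gamma$ by orthogonality. The sets $B^\pm$, and hence $\gamma$, do not depend on $b_t$. Therefore
$$\delta_t^2\ge\mathbb E_c[b_t\gamma^2]=\frac{\mathbb E_c\gamma^2}{2k_t}.$$
Cauchy–Schwarz now gives $\mathbb E_c[\ell_t\gamma]\le\sqrt{1/(2\kappa)}\cdot\sqrt{2k_t}\,\delta_t$, which proves (7). ∎

*Proof of Lemma 3.* With $\ell_t$ as above, let $\mathcal E_0$ be the event that $\ell_t=0$ and that $b_s=0$ for all $s\in\mathcal N_t$ with $s<t$. By (4) and independence, $\Pr(\mathcal E_0)\ge1/4$. This event does not depend on $a_t$, so $\mathcal E=\mathcal E_0\cap\{a_t=1\}$ has probability at least $1/(8\kappa k_t)$. By Cauchy–Schwarz,
$$G\,\mathbb E_c[\zeta_t\mid\mathcal E]\le G\delta_t/\sqrt{\Pr(\mathcal E)}\le\varepsilon_t.\tag{8}$$

On $\mathcal E$ we have $t\in B_t$ and $B_{t-1}\cap\mathcal N_t=\emptyset$. The first fact lets us use (5), and the second makes $x_t$ independent of $z_t$. Thus, for every outcome of the coins in $\mathcal E$,
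$$\mathbb Ef_t(w_t)\ge\mathbb Ef_t(y_t)\ge\mathbb Ef_t(x_t)-G\zeta_t=\mathbb EF(x_t)-G\zeta_t.\tag{9}$$
The left side does not depend on the coins, and $\mathbb EF(x_t)\ge F(\mathbb Ew_t)$ by Jensen. Averaging (9) over $\mathcal E$ and using (8) proves the first claim.

For the second claim, let $j=\mathbb E[F(w_t)-F(y_t)]$. Since $F$ is $G$-Lipschitz, (9) gives
$$\mathbb Ef_t(w_t)\ge\mathbb EF(w_t)-j-2G\zeta_t\qquad\text{on }\mathcal E.$$
By Jensen, $0\le j\le\mathbb E[F(w_t)-F(x_t)]$. Also, $j$ is determined by $B_t$, so it does not depend on $a_t$. Therefore
$$\mathbb E_c[j\mid\mathcal E]=\mathbb E_c[j\mid\mathcal E_0]\le4\,\mathbb E_cj\le4J_t.$$
Averaging over $\mathcal E$ and using (8) completes the proof. ∎

*Proof of Lemma 4.* The first claim follows from the Lipschitz property and Cauchy–Schwarz.

For the second, fix the coins. Both $w_t$ and $x_t$ are functions of $z_1,\dots,z_{t-1}$, and $z_s$ is independent of this tuple. Hence
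$$\mathbb E[F(w_t)-F(x_t)]=\mathbb E[f_s(w_t)-f_s(x_t)]\le\Delta_s+G\|w_s-w_t\|_{L^2}+G\|y_s-x_t\|_{L^2}.$$
We have $\|w_{r+1}-w_r\|\le\eta_rG$. The same bound holds for $x_{r+1}-y_r=(w_{r+1}-w_r)^{B_r}$. By the triangle inequality,
$$\|w_s-w_t\|_{L^2}\le G\sum_{r=t}^{s-1}\eta_r,\qquad\|y_s-x_t\|_{L^2}\le G\sum_{r=t}^{s-1}\eta_r+\sum_{r=t}^s\zeta_r.$$
Average over the coins, using $\mathbb E_c\Delta_s\le p_s$ and $\mathbb E_c\zeta_r\le\delta_r$. ∎

### A.1 Strongly convex components

*Proof of Theorem 2.* Let $c_t=\lambda t(t-1)/4$ and $\Gamma=G^2T/\lambda$. Multiplying Lemma 2 by $t/(2\eta_t)=c_{t+1}$ gives
$$c_{t+1}\Phi_{t+1}\le c_t\Phi_t-c_t\delta_t^2-tp_t+tG\sqrt{k_t/\kappa}\,\delta_t+G^2/\lambda.$$
For $t\ge2$ we have $c_t\ge\lambda t^2/8$, and $\Phi_1=\delta_1=0$. Also,
$$tG\sqrt{k_t/\kappa}\,\delta_t\le\frac{\lambda t^2\delta_t^2}{16}+\frac{4G^2k_t}{\lambda\kappa}.$$
Summing gives, for every $\tau\le T$,
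$$c_{\tau+1}\Phi_{\tau+1}+\frac\lambda{16}\sum_{t\le\tau}t^2\delta_t^2+\sum_{t\le\tau}tp_t\le5\Gamma.$$
By Cauchy–Schwarz and the first part of Lemma 4,
$$\sum_tt\varepsilon_t\le26\kappa\Gamma,\qquad G\sum_tt\delta_t\le9\Gamma,\qquad tJ_t\le7\Gamma/\sqrt T.$$

Suppose that $m\le\sqrt T$. For $t\le T-m+1$, choose $s$ as in the proof of Theorem 1. Since $t\eta_r\le2/\lambda$ for $r\ge t$, Lemma 4 gives
$$tJ_t\le sp_s+\frac{4(m-1)G^2}\lambda+G\sum_{r=t}^sr\delta_r.$$
Summing, and including the last $m-1$ steps, we get
$$\sum_ttJ_t\le\big(5m+4(m-1)+9m+7\big)\Gamma\le21m\Gamma.$$
If instead $m>\sqrt T$, then $\sum_ttJ_t\le7\sqrt T\,\Gamma$. In both cases the sum is at most $21\mu\Gamma$.

Finally, multiplying (2) with $u=w^\star$ by $c_{t+1}$ and summing gives $\sum_tt\big(\mathbb Ef_t(w_t)-F(w^\star)\big)\le\Gamma$. By Lemma 3,
$$\sum_tt\big(\mathbb EF(w_t)-F(w^\star)\big)\le(1+52\kappa+84\mu)\Gamma\le84(\kappa+\mu)\Gamma.$$
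Divide by $T(T+1)/2$ and use convexity. ∎

## B Proofs for Section 5

All instances below start from $w_1=0$. We first record a standard bound.

**Lemma 5.** *For every schedule, $\mathcal R(\eta)=\Omega\big(\min\{1,\eta+1/(\eta T)\}\big)$.*

*Proof.* Let $W=[0,1]$, and use losses that do not depend on $z$. For $f(w)=-aw$ with $a=\min\{1,1/(2\eta T)\}$, every iterate is at most $1/2$, so the excess risk is at least $a/2$. For $f(w)=|w|$, with $g(0)=-1$ and $g(w)=1$ elsewhere, the iterates alternate between $0$ and $\min\{\eta,1\}$. The excess risk is then $\min\{\eta,1\}/2$. ∎

### B.1 Lower bound for scarce fresh examples

*Proof of Theorem 5.* Let $\mathcal Z$ be uniform on $[T]$. Index the coordinates by the nonempty strings over $[T]$ of length at most $T$, and let $W$ be the unit ball. Let $P_z$ be the projection onto the coordinates $v$ with $|v|>T/2$ and $z\notin\{v_1,\dots,v_{T/2}\}$. Set
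$$\alpha=\frac R{\eta\sqrt T}\le1,\qquad\lambda=\min\Big\{\frac1R,\frac1{2\eta N}\Big\},\qquad\psi(r)=\begin{cases}\lambda r^2/2&r\le R,\\\lambda R(r-R/2)&r>R.\end{cases}$$
The loss is
$$f(w;z)=\alpha\max\big\{0,\max_v(-w(v))\big\}+\psi(\|P_zw\|).$$
It is convex, $2$-Lipschitz and nonnegative, and it vanishes at $0$. Hence $F(w^\star)=0$.

To define the oracle, suppose that $w\ge0$ and that the support of $w$ is the set of nonempty prefixes of a string $v$ with $|v|<T$. The point $w=0$ corresponds to the empty string. At such $w$, return
$$g(w;z)=-\alpha e_{vz}+\nabla_w\psi(\|P_zw\|),$$
where $vz$ is $v$ with $z$ appended. This is a subgradient because $w(vz)=0$. At other points, return any subgradient.

Write $v^s=(z_1,\dots,z_s)$. We claim that $w_t$ has support $\{v^1,\dots,v^{t-1}\}$, with all these entries in $[\eta\alpha/2,\eta\alpha]$. Assume this up to time $t$. Then $\|w_t\|\le R$, so the next point before projection is
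$$(I-\eta\lambda P_{z_t})w_t+\eta\alpha\,e_{v^t}.$$
Its norm is at most $\eta\alpha\sqrt T=R\le1$, so projection has no effect. Moreover, $P_{z_t}w_t\ne0$ requires $t>T/2$ and $z_t\notin\{z_1,\dots,z_{T/2}\}$, which happens at most $N$ times. Each entry therefore retains a fraction at least $1-N\eta\lambda\ge1/2$ of its initial value. This proves the claim.

For each $T/2<s\le3T/4$, it follows that $\bar w(v^s)\ge\eta\alpha/8$. An independent test example $z$ avoids $z_1,\dots,z_{T/2}$ with probability at least $1/2$. In that case,
$$R^2\ge\|P_z\bar w\|^2\ge\frac T4\cdot\frac{\eta^2\alpha^2}{64}=\frac{R^2}{256}.$$
Thus $F(\bar w)\ge\lambda R^2/1024$, which is the first bound.

For the second bound, let $\epsilon=\min\{N^{-1/2},T^{-1/4}\}$. Lemma 5 gives $\mathcal R(\eta)=\Omega(\epsilon)$ unless $1/(\epsilon T)<\eta<\epsilon$. In this remaining range,
$$R\ge\min\Big\{\frac1{\epsilon\sqrt T},1\Big\}\ge\epsilon,\qquad\frac{R^2}{\eta N}=\min\Big\{\frac{\eta T}N,\frac1{\eta N}\Big\}\ge\frac1{\epsilon N}\ge\epsilon,$$
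so the first bound applies. ∎

### B.2 Lower bound for given multiplicity and spacing

*Proof of Theorem 4.* We give one schedule for each of the two terms. The theorem follows by choosing the schedule with the larger bound.

**The spacing term.** Use distinct examples in the first $T/2$ steps. Afterwards, use a new example at every $m$-th step, and replay the first half in order on the other steps. The multiplicities are at most $2$ and the spacing is at most $m$. Theorem 5 with $N=T/m$ gives the bound $\Omega\big(\sqrt{\min\{m,\sqrt T\}/T}\big)$.

**The multiplicity term.** Let $h=\lceil T/(2K)\rceil\le2T/K$. Use a new example at every odd step, and cycle through $h$ other examples on the even steps. The multiplicities are at most $K$ and the spacing is at most $2$. Let $\lambda=1/\sqrt h$. We show that $\mathcal R(\eta)=\Omega(\lambda)$ for every $\eta$. By Lemma 5, we may assume that $1/(\lambda T)\le\eta\le\lambda/2$.

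Let $W$ be the unit ball of $\mathbb R^d$, let $z$ be uniform on $[d]$, and set
$$f(w;z)=\frac\lambda2\|w\|^2-w(z).$$
This loss is $2$-Lipschitz on $W$, and
$$F(w)-F(w^\star)\ge F(w)-F(0)\ge\frac\lambda2\|w\|^2-\frac1{\sqrt d}.$$
Take $d$ so large that $1/\sqrt d\le\lambda/2304$, and that the underlying examples have distinct values with probability at least $1/2$. Condition on this event.

Let $\beta=1-\eta\lambda\in[1/2,1)$. Without projections, the iterates are
$$w_t=\eta\sum_{s<t}\beta^{t-1-s}e_{z_s},\qquad\text{so that}\qquad\|w_t\|_1=\frac{1-\beta^{t-1}}\lambda.$$
Uses of the same example are at least $2h$ steps apart, and $\beta^{2h}\le1/(1+2h\eta\lambda)$. Hence
$$\|w_t\|_\infty\le\frac\eta{1-\beta^{2h}}\le\eta+\frac1{2h\lambda},\qquad\|w_t\|^2\le\|w_t\|_1\|w_t\|_\infty\le\frac\eta\lambda+\frac12\le1.$$
Thus projection indeed has no effect.

Let $t>T/2$. Then $\beta^{t-1}\le e^{-1/2}$, so $\|w_t\|_1\ge1/(3\lambda)$. Every odd $s<t$ is adjacent to an even step before $t$. The total weight of the odd steps is therefore at most $\beta+1/\beta\le3$ times that of the even steps. It follows that the $h$ repeated coordinates carry mass at least $1/(12\lambda)$ in $w_t$, and hence at least $1/(24\lambda)$ in $\bar w$. By Cauchy–Schwarz,
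$$\|\bar w\|\ge\frac1{24\lambda\sqrt h}=\frac1{24}.$$
On the conditioning event, the excess risk is at least $\lambda/1152-\lambda/2304=\lambda/2304$. It is nonnegative otherwise, so $\mathcal R(\eta)=\Omega(\lambda)=\Omega(\sqrt{K/T})$. ∎
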